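# The Price of Stability in Yearwise Clustering of Heterogeneous Networks with Persistent Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Clusterings of a network observed every year are often validated by their agreement across years, and slowly changing covariates can increase this agreement. We determine what such stability costs in accuracy. Our setting is a sparse heterogeneous stochastic blockmodel with fixed memberships, node types of comparable size and diverging average degree.

We prove a joint lower bound on the misclustering rate and the year to year instability of every procedure that clusters each year separately. When the parameters are known and the covariate distributions are separated across communities, the bound is attained at the level of exponents. For two symmetric communities with Gaussian covariates, a procedure with a better instability exponent than the Bayes rule has an error exponent no better than that of the covariates alone. In the same model, returning an identical partition in two years while improving on the covariates has the same sharp threshold as exact recovery.

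Finally, we give a bipartite example in which the tuned spectral method of Kusari, Roy and Sengupta is stable across years but inconsistent, although the network alone gives consistency.

## 1 Introduction

Community detection is usually carried out without access to the true communities, so its output has to be assessed indirectly. When a network is observed repeatedly, a natural check is to cluster each observation separately and compare the results. If the nodes carry covariates that barely change, however, a method can also pass this check by ignoring the network. This raises the question of how far stability and accuracy can be improved together.

### 1.1 Background and Related Work

Kusari, Roy and Sengupta (2026) combine the heterogeneous blockmodel of Sengupta and Chen (2015) with the covariate assisted spectral clustering of Binkiewicz, Vogelstein and Rohe (2017). They support the resulting method, Het-Cov-SC, in two ways. Their Theorem 4 bounds its misclustering rate for a fixed covariate weight. Their Table 1 shows that, on United Nations General Assembly (UNGA) votes, it usually has a higher adjusted Rand index (ARI) between consecutive years than its competitors.

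Accuracy by itself is well understood. Exact recovery thresholds were found by Abbe, Bandeira and Hall (2016), Mossel, Neeman and Sly (2016) and Abbe and Sandon (2015). Optimal error exponents appear in Zhang and Zhou (2016), Gao et al. (2017) and Liu, Wang and Yue (2026). Covariates are treated by Abbe, Fan and Wang (2022), Dreveton, Fernandes and Figueiredo (2023) and Asadi et al. (2026). We borrow the Chernoff–Hellinger divergence, the reduction to one node and the leave one out refinement from this literature. These results do not say how stable a procedure can be if it gives up some accuracy.

Stability has been studied separately. Ben-David, von Luxburg and Pál (2006) showed that a stable clustering need not be correct, and Pizzorno (2026) compares stability with accuracy empirically on planted graphs. Sun, Qiao and Cheng (2016) study the instability of classifiers. Replicability, which asks for identical outputs on independent samples given a common random seed, was introduced by Impagliazzo et al. (2022) and developed by Esfandiari et al. (2023) and Hopkins et al. (2024). We are not aware of earlier sharp results on the joint behaviour of stability and accuracy in blockmodels.

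### 1.2 Our Contributions

We work in a sparse blockmodel with fixed memberships, types of comparable size and average degree of order $a\to\infty$.

First, we characterize the attainable pairs of error and instability. The lower bound (Theorem 2) covers all yearwise procedures and covariates of any dimension and any degree of persistence. With known parameters and separated covariate laws, one family of procedures matches it in both coordinates, up to factors $e^{o(a)}$ and a superexponentially small remainder (Theorem 3).

Second, we solve the resulting optimization problem in two cases. For covariates that never change, the answer is a single integral (Corollary 4). For two symmetric communities with Gaussian covariates, the attainable exponents form a union of two rectangles (Theorem 5). This identifies exactly how persistent the covariates must be before stability can be bought.

Third, we prove a high probability lower bound (Theorem 6). In two symmetric models, it shows that exact reproducibility together with any fixed relative gain over the covariates has the threshold of exact recovery (Corollary 7).

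### 1.3 Implications for the UNGA Analysis

The UNGA analysis uses GDP per capita, which changes slowly. Proposition 8 gives a bipartite model in which Het-Cov-SC, with its data driven weight, asymptotically returns the partition given by a fixed noisy covariate. Its ARI across years tends to one, and its limiting error can be any number in $(0,1/2)$. Hence a consistency theorem for fixed weights cannot be extended to the tuned method in general. This does not show that the UNGA clusters are wrong. It shows that a high ARI cannot by itself certify them.

Section 2 introduces the model and Section 3 the procedures. Section 4 states the theoretical results, Section 5 gives the example, and Section 6 concludes. All proofs are in Section 7.

## 2 Preliminaries on Graph Structure and Persistent Covariates

There are $N$ nodes of $T$ known types, with $N_t$ nodes of type $t$. Node $i$ has type $t_i$ and community $z_i$, and the $z_i$ are independent and uniform on $[K]$. We call $c_i=(t_i,z_i)$ its *class*. Given the classes, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent Bernoulli$(P_{c_ic_j})$ variables. We study the nodes of type 1, put $n=N_1$, and abbreviate the class $(1,k)$ to $k$.

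Each node also carries an unobserved variable $\zeta_i$. The pairs $(z_i,\zeta_i)$ are independent across nodes, identically distributed within a type, and constant in time. Given these pairs, the years are independent and identically distributed. In each year the network is redrawn. Each covariate $X_i$ is drawn from a law depending on $(t_i,z_i,\zeta_i)$, independently of the network and of the other nodes. Primes denote a second year.

For a type 1 node in community $k$, let $\mathbb P_k$ be the law of $(X,X')$, and let $f_k$ be the density of $X$ with respect to a measure $\nu$. These laws may depend on $N$. The covariates are *frozen* if $X'=X$.

A *procedure* maps one year's data to a labelling $\hat z\in[K]^n$. It may use the true parameters, a random seed common to all years, and fresh random bits. It may not use other years' data. For labellings $u,v$, put
$$\ell(u,v)=\min_\sigma \frac1n\#\{i:\sigma(u_i)\ne v_i\},$$
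where $\sigma$ ranges over permutations of $[K]$. The *error* and the *instability* of a procedure are
$$\mathcal R=\mathbb E\,\ell(\hat z,z),\qquad \mathcal S=\mathbb E\,\ell(\hat z,\hat z').$$
The triangle inequality gives $\mathcal S\le2\mathcal R$.

Let $d(u,v)$ be the fraction of node pairs that are together in one partition and apart in the other. Then $d\le2\ell$. Also $d\le1-\mathrm{ARI}$, because $1-\mathrm{ARI}$ is $d$ divided by its expectation under random relabelling of the nodes (Hubert and Arabie, 1985).

## 3 Methodology

### 3.1 Response Maps

A *response map* is a measurable function $g(x,k)\in[K]$. It specifies the label reported for a node with covariate $x$ that is believed to lie in community $k$. The choice $g(x,k)=k$ aims at accuracy. A map that ignores $k$ discards the network. In general, $g$ merges some communities at some covariate values.

### 3.2 The Post-Processed Likelihood Classifier

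**Algorithm 1**

**Input:** $A$, $X$, the parameters $P$ and $f_1,\dots,f_K$, and a response map $g$.

For each node $i$ of type 1:

1. Delete $i$. Assign to the remaining nodes classes $\tilde c$, consistent with their types, that minimize
$$\max_{V,V'}\Big|\sum_{u\in V,\,v\in V',\,u\ne v}(A_{uv}-P_{\tilde c_u\tilde c_v})\Big|,$$
where $V,V'$ range over sets of remaining nodes.
2. For each $k$, let $\sigma(k)$ be the estimated type 1 class whose empirical covariate distribution is closest to $f_k$. Distance is the largest discrepancy over the sets $\{f_l>f_{l'}\}$.
3. With $\hat p_{kv}=P_{\sigma(k),\tilde c_v}$, let $\hat k_i$ maximize
$$f_k(X_i)\prod_{v\ne i}\hat p_{kv}^{A_{iv}}(1-\hat p_{kv})^{1-A_{iv}}$$
over $k$.

**Output:** $\hat z_i=g(X_i,\hat k_i)$.

Step 1 is an exhaustive search. The algorithm serves to show that the lower bound is sharp, and we make no claim about running time.

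## 4 Theoretical Results: Limits of Stability and Accuracy

### 4.1 Model Assumptions

**(A1)** $T$ and $K\ge2$ are fixed and $N_t/N\to\gamma_t>0$. Moreover $P=\rho Q$, where $\rho\to0$ and $a:=N\rho\to\infty$. The symmetric matrix $Q$ is fixed. Each $K\times K$ block of $Q$ is either zero or entrywise positive, and the $K$ rows belonging to any one type are distinct.

**(A2)** For some constant $c_0>0$ and all $k\neq l$, the total variation distance between $f_k$ and $f_l$ is at least $c_0$.

Assumption (A1) allows bipartite networks and is in force throughout. Assumption (A2) is used only for upper bounds.

For a class $c$ of type $t$, put $\lambda_{kc}=\gamma_tQ_{kc}/K$. Summing over the classes with $\lambda_{kc}>0$, define
$$D_{kl}(s)=\sum_c\big[s\lambda_{kc}+(1-s)\lambda_{lc}-\lambda_{kc}^s\lambda_{lc}^{1-s}\big],\qquad I_{kl}=\max_{0\le s\le1}D_{kl}(s).$$
Further, let
$$\beta_{kl}(x)=\min_{0\le s\le1}f_k(x)^sf_l(x)^{1-s}e^{-aD_{kl}(s)},$$
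with $\beta_{kl}(x)=0$ if either density vanishes.

### 4.2 The Frontier Between Error and Instability

#### 4.2.1 Testing a Single Node

Consider a set of nodes with known classes, containing $(\gamma_t/K+o(1))N$ nodes in each class of type $t$. Let $\mathsf Q_k$ be the law of the edges joining this set to a further type 1 node in community $k$. The following form of the bound of Shannon, Gallager and Berlekamp (1967) explains the definition of $\beta_{kl}$.

**Lemma 1.** *Uniformly in $u,v>0$,*
$$\sum_y\min\{u\mathsf Q_k(y),v\mathsf Q_l(y)\}=e^{o(a)}\min_{0\le s\le1}u^sv^{1-s}e^{-aD_{kl}(s)}.$$

#### 4.2.2 Lower Bound

We attach three costs to a response map:
$$\operatorname{bias}(g)=\sum_k\mathbb P_k\{g(X,k)\ne k\},\qquad \operatorname{drift}(g)=\sum_k\mathbb P_k\{g(X,k)\ne g(X',k)\},$$
$$\operatorname{cut}(g)=\sum_{k<l}\int\mathbf 1\{g(x,k)\ne g(x,l)\}\,\beta_{kl}(x)\,d\nu(x).$$
The bias counts deliberate errors. The drift counts changes caused by the covariates. The cut counts the distinctions that $g$ asks the network to make, weighted by their difficulty.

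**Theorem 2.** *For all large $N$ and every procedure, there is a response map $g$ with*
$$\operatorname{bias}(g)\le C\mathcal R,\qquad \operatorname{drift}(g)\le C\mathcal S,\qquad \operatorname{cut}(g)\le e^{o(a)}\mathcal S.$$
*Here $C$ depends only on $K$, and the $o(a)$ term depends neither on the procedure nor on the covariate laws. The same holds with $\mathbb E[1-\mathrm{ARI}(\hat z,\hat z')]$ in place of $\mathcal S$.*

#### 4.2.3 Matching Upper Bound

We write $e^{-\omega(a)}$ for a quantity that is $o(e^{-La})$ for every fixed $L$.

**Theorem 3.** *Under (A2), uniformly in $g$, Algorithm 1 satisfies*
$$\mathcal R\le\operatorname{bias}(g)+e^{o(a)}\operatorname{cut}(g)+e^{-\omega(a)},$$
$$\mathcal S\le\operatorname{drift}(g)+e^{o(a)}\operatorname{cut}(g)+e^{-\omega(a)}.$$

Since $\mathcal S\le2\mathcal R$, the two theorems show that any procedure is matched in both exponents by Algorithm 1 with a suitable $g$. In particular, neither a common seed nor the other nodes' data can be used to improve the frontier.

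### 4.3 Explicit Forms of the Frontier

#### 4.3.1 Frozen Covariates

Let $\beta^*_{kl}(x)$ be the maximum, over paths $k=k_0,k_1,\dots,k_m=l$ in $[K]$, of $\min_j\beta_{k_{j-1}k_j}(x)$. For a penalty $w$ on instability, define
$$\Psi(w)=\int\max_{k\ne l}\min\{f_k(x),\,f_l(x),\,w\beta_{kl}^*(x)\}\,d\nu(x).$$

**Corollary 4.** *Suppose that the covariates are frozen, (A2) holds, and $1\le w\le e^{O(a)}$. Then, with the infimum taken over all procedures,*
$$e^{-o(a)}\Psi(w)\le\inf\,(\mathcal R+w\mathcal S)\le e^{o(a)}\Psi(w)+e^{-\omega(a)}.$$

The optimal map merges communities by single linkage, separately at each covariate value. Two well separated communities can therefore be merged because each is easily confused with a third. A similar component structure governs exact recovery of coarser partitions in Abbe and Sandon (2015).

#### 4.3.2 Partially Persistent Gaussian Covariates

Take $K=2$ with labels $\pm1$. Assume the symmetry $D_{12}(s)=D_{12}(1-s)$, which holds when every block of $Q$ is a combination of $\mathbf 1\mathbf 1^\top$ and the identity. Put $I=I_{12}=D_{12}(1/2)$. For type 1 nodes, let
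$$X_i=\mu z_i+\sqrt\varphi\,\zeta_i+\sqrt{1-\varphi}\,\varepsilon_i,$$
where $\zeta_i$ and $\varepsilon_i$ are independent standard normal variables and only $\varepsilon_i$ is redrawn each year. Thus $\varphi\in[0,1]$ is the correlation between years given the label. Suppose that
$$\mu^2/2=Ja,\qquad 1-\varphi=e^{-(2M+o(1))a},$$
with fixed $J>0$ and $M\in[0,\infty]$, where $M=\infty$ means $\varphi=1$.

Call a pair of finite numbers $e_R>0$, $e_S\ge0$ *attainable* if some sequence of procedures has $\mathcal R\le e^{-(e_R-o(1))a}$ and $\mathcal S\le e^{-(e_S-o(1))a}$.

**Theorem 5.** *In this model, $(e_R,e_S)$ is attainable if and only if*

*(i) $\max(e_R,e_S)\le I+J$, or*

*(ii) $e_R\le J$ and $e_S\le J+M$.*

The Bayes rule has both exponents equal to $I+J$. Raising the instability exponent above this value, by however little, lowers the error exponent to at most $J$. The whole contribution of the network is lost at once. Moreover, the exchange is available exactly when $M>I$. For a fixed correlation $\varphi<1$ it is never available.

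### 4.4 High Probability Bounds and Exact Reproducibility

A bound on expected instability does not exclude identical partitions with high probability, so we give a separate result. Let
$$\mathcal R_X=1-\frac1K\int\max_kf_k\,d\nu$$
be the Bayes error based on the covariate alone, and let $\bar I=\max_{k\neq l}I_{kl}$.

**Theorem 6.** *Fix $\delta,\epsilon>0$ and suppose that $n\mathcal R_X\ge e^{(\bar I+\epsilon)a}$. Then, for every sequence of procedures,*
$$\mathbb P\Big\{\ell(\hat z',z)\le(1-\delta)\mathcal R_X\ \text{ and }\ \ell(\hat z,\hat z')\le\mathcal R_Xe^{-(\bar I+\epsilon)a}\Big\}\to0.$$

The reason is that the set of nodes with ambiguous edges is redrawn every year. The second year's output retains its advantage over the covariates on the first year's ambiguous set. The first year's output can have no advantage there.

Call a sequence of procedures *reproducible and informative* if, for some $\delta>0$ and with probability tending to one, $\ell(\hat z,\hat z')=0$ and $\ell(\hat z,z)\le(1-\delta)\mathcal R_X$.

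**Corollary 7.** *Let $a=\log N$.*

*(i) In the model of Theorem 5, for any persistence, reproducible and informative procedures exist if $I+J>1$ and do not exist if $I+J<1$.*

*(ii) Let $T=1$ with no covariates, and let $Q$ have diagonal entries $q_1$ and off-diagonal entries $q_0$. Such procedures exist if $(\sqrt{q_1}-\sqrt{q_0})^2>K$ and do not exist if $(\sqrt{q_1}-\sqrt{q_0})^2<K$.*

In part (ii), being informative means only beating chance. Requiring reproducibility raises the threshold for this modest goal to that of exact recovery.

## 5 An Example: The Tuned Spectral Method

Het-Cov-SC computes the leading $TK$ eigenvectors of $L_\tau^2+\alpha XX^\top$. Here $L_\tau$ is the normalized adjacency matrix with $\tau$ added to every degree, and $\tau$ is the average degree. It then applies $K$-means within each type. The weight $\alpha$ minimizes the total $K$-means objective $\Phi(\alpha)$ over an interval whose endpoints, for one covariate, are
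$$\alpha_{\min}=\frac{\lambda_{TK}(L_\tau^2)-\lambda_{TK+1}(L_\tau^2)}{\|X\|^2},\qquad \alpha_{\max}=\frac{\lambda_1(L_\tau^2)}{\|X\|^2}.$$
We take exact $K$-means minimizers and omit the optional row normalization.

Consider a bipartite network with $T=K=2$, $N_1=N_2=n$ and labels $\pm1$. Nodes of different types are joined with probability $\rho(1+\theta z_iz_j)$, where $0<\theta\le1/2$. There is one frozen covariate. It is zero on type 2. On type 1 it equals $z_i$ with probability $1-\eta$ and $-z_i$ otherwise, where $0<\eta<1/2$.

**Proposition 8.** *Suppose that $a/\log N\to\infty$. With the tuned weight, the type 1 output of Het-Cov-SC satisfies, in probability,*
$$\ell(\hat z,z)\to\eta,\qquad \mathrm{ARI}(\hat z,\hat z')\to1.$$
*With $\alpha=0$, it satisfies $\ell(\hat z,z)\to0$ in probability.*

The tuning rule rewards tight clusters, and a binary covariate supplies them whether or not it is accurate.

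## 6 Conclusion

For yearwise clustering in the models considered here, the best simultaneous error and instability exponents are determined by three costs of a response map. In the symmetric Gaussian model, stability beyond that of the Bayes rule requires exponentially persistent covariates and forfeits the network's contribution to the error exponent.

Our upper bounds use known parameters and exhaustive search, and we have not treated very unequal type sizes or changing memberships. The lower bounds do not apply to procedures that remember earlier years, since these can copy their previous output. Finding the corresponding frontier when memberships change is a natural next problem.

## 7 Supplementary

### Proof of Lemma 1

Put $\psi(s)=\log\sum_y(u\mathsf Q_k(y))^s(v\mathsf Q_l(y))^{1-s}$. An edge with probabilities $\rho q$ and $\rho q'$ under the two laws contributes
$$-\rho\big[sq+(1-s)q'-q^sq'^{\,1-s}\big]+O(\rho^2).$$
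Hence $\psi(s)=s\log u+(1-s)\log v-aD_{kl}(s)+o(a)$, uniformly in $s$. The upper bound follows because a minimum is at most a weighted geometric mean.

For the lower bound, let $s$ minimize $\psi$ on $[0,1]$. Put $\Lambda=\log(u\mathsf Q_k/v\mathsf Q_l)$, and let $\mathbb E_s$ denote expectation under the law proportional to $\mathsf Q_k^s\mathsf Q_l^{1-s}$. Then
$$\sum_y\min\{u\mathsf Q_k,v\mathsf Q_l\}=e^{\psi(s)}\,\mathbb E_s\exp\{-s\Lambda_+-(1-s)\Lambda_-\}.$$
The derivative $\psi'(s)=\mathbb E_s\Lambda$ is zero if $0<s<1$, nonnegative if $s=0$, and nonpositive if $s=1$. In each case,
$$\mathbb E_s[s\Lambda_++(1-s)\Lambda_-]\le\mathbb E_s|\Lambda-\mathbb E_s\Lambda|=O(\sqrt a).$$
The last bound holds because $\Lambda$ is an affine function, with bounded slopes, of at most $N$ independent Bernoulli variables of mean $O(\rho)$. Jensen's inequality completes the proof. ∎

### Proof of Theorem 2

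Put $\mathcal S_0=\mathbb E\,d(\hat z,\hat z')$. This is at most $2\mathcal S$, at most $4\mathcal R$, and at most $\mathbb E[1-\mathrm{ARI}]$. It suffices to prove the bounds with $\mathcal S_0$ in place of $\mathcal S$. Below, $C$ denotes constants depending only on $K$.

**Step 1: Removing the permutation.** Choose a type 1 node $i$ uniformly at random. Let $\mathcal G$ be the event that, among the other nodes, each class of type $t$ has size within $N^{2/3}$ of $N_t/K$. This event has probability tending to one and does not involve $(z_i,\zeta_i)$. On $\mathcal G$, choose $j_k$ uniformly among the other type 1 nodes of community $k$. The same $i,j_1,\dots,j_K$ are used in every year.

Define $h=\min\{k:\hat z_i=\hat z_{j_k}\}$, with $h=1$ if there is no such $k$. If $h\ne z_i$, then $\hat z$ and $z$ disagree on one of the pairs $(i,j_k)$. If $h\ne h'$, then $\hat z$ and $\hat z'$ disagree on one of them. Given all labels and data, the probability that $\mathcal G$ holds and $(i,j_k)$ is a specified ordered pair is at most $2K/n^2$. Therefore
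$$\mathbb P(h\ne z_i\mid\mathcal G)\le C\mathcal R,\qquad \mathbb P(h\ne h'\mid\mathcal G)\le C\mathcal S_0.$$
We condition on $\mathcal G$ from now on.

**Step 2: Fixing the other nodes.** Let $\Omega$ consist of $i$, the $j_k$, the seed, and the pairs $(z_v,\zeta_v)$ for $v\neq i$. Split a year's data into three parts: the covariate $X$ of node $i$, its edges $Y$, and the remainder $W$, which includes the fresh random bits. Write $h=H(W,X,Y)$, suppressing $\Omega$.

Given $\Omega$ and $(z_i,\zeta_i)$, the three parts are independent. Thus $(W,X',Y')$ and $(W,X,Y')$ each have the law of one year's data, and each is conditionally independent of a third year. Comparing with the output in that third year gives
$$\mathbb P\{H(W,X,Y)\ne H(W,X',Y')\}\le C\mathcal S_0,$$
$$\mathbb P\{H(W,X,Y)\ne H(W,X,Y')\}\le C\mathcal S_0.$$

By Markov's inequality, there is a value of $(\Omega,W)$ at which these two probabilities and $\mathbb P(h\ne z_i)$ are each at most four times their averages. Fix it, and write $H(x,y)$ for the resulting function. Under this conditioning, $z_i$ is uniform. Given $z_i=k$, the pair $(X,X')$ has law $\mathbb P_k$, and $Y,Y'$ are independent of it and of each other, with the law $\mathsf Q_k$ of Lemma 1.

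**Step 3: Extracting the response map.** Let $g(x,k)$ be a most likely value of $H(x,Y)$ under $\mathsf Q_k$, and put
$$e_k(x)=\mathsf Q_k\{H(x,Y)\ne g(x,k)\}.$$
Two independent draws from a distribution coincide with probability at most its largest atom. The second inequality of Step 2 therefore gives
$$\sum_k\int f_ke_k\,d\nu\le C\mathcal S_0.$$
Replacing $H(X,Y)$ by $g(X,z_i)$, and likewise in the second year, now yields $\operatorname{drift}(g)\le C\mathcal S_0$ and $\operatorname{bias}(g)\le C(\mathcal R+\mathcal S_0)\le5C\mathcal R$.

Finally, suppose that $g(x,k)\ne g(x,l)$. For every $y$, the value $H(x,y)$ differs from at least one of these two labels. By Lemma 1,
$$f_k(x)e_k(x)+f_l(x)e_l(x)\ge\sum_y\min\{f_k(x)\mathsf Q_k(y),f_l(x)\mathsf Q_l(y)\}\ge e^{-o(a)}\beta_{kl}(x).$$
Integrating and summing over pairs bounds $\operatorname{cut}(g)$. ∎

### Proof of Theorem 3

Fix a node $i$ and a small constant $\epsilon>0$. The exceptional events in Steps 1 and 2 do not involve node $i$. Their total probability is at most $e^{-c(\epsilon)N}$ for some $c(\epsilon)>0$.

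**Step 1: The preliminary classes.** By Hoeffding's inequality, every class of type $t$ has size within $\epsilon N$ of $\gamma_tN/K$. Let $\Delta$ be the smallest nonzero difference between entries of $Q$.

The criterion in the first step of the algorithm, evaluated at the true classes, is at most $\Delta\epsilon^2N^2\rho/5$. Indeed, Bernstein's inequality bounds the failure probability for one pair $(V,V')$ by $2\exp(-c\epsilon^4aN)$. There are at most $4^N$ pairs, and $a\to\infty$. The minimizer satisfies the same bound, so for all $V,V'$,
$$\Big|\sum_{u\in V,\,v\in V',\,u\neq v}(Q_{c_uc_v}-Q_{\tilde c_u\tilde c_v})\Big|\le\tfrac25\Delta\epsilon^2N^2.$$

Call a pair of classes $(c,c')$ *large* if at least $\epsilon N$ nodes have true class $c$ and estimated class $c'$. Two large pairs $(c,c')$ and $(e,e')$ supply at least $\epsilon^2N^2/2$ equal terms to such a sum, which forces $Q_{ce}=Q_{c'e'}$.

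Every true class occurs in a large pair. If $(c_1,c')$ and $(c_2,c')$ are both large, rows $c_1$ and $c_2$ of $Q$ consequently agree, and $c_1=c_2$ by (A1). The large pairs therefore define a type preserving bijection $\pi$ with $Q_{\pi c,\pi e}=Q_{ce}$. Moreover, $\tilde c_v=\pi c_v$ for all but $TK^2\epsilon N$ nodes.

**Step 2: Naming the communities.** By Hoeffding's inequality, in each true type 1 class the frequency of each set $\{f_l>f_{l'}\}$ is within $c_0/8$ of its probability. Passing to the estimated classes changes these frequencies by $O(\epsilon)$. For small $\epsilon$, the estimated class $\pi k$ is thus within $c_0/4$ of $f_k$, whereas every other class is at distance at least $3c_0/4$. Hence $\sigma(k)=\pi k$. It follows that $\hat p_{kv}=P_{k,c_v}$ for every $k$ and all but $O(\epsilon N)$ nodes $v$.

**Step 3: The final classification.** Condition on all labels and data not involving $i$, and on $z_i=k$, $X_i=x$. The event $\hat k_i=l$ requires the ratio of the scores of $l$ and $k$ to be at least one. Apply Markov's inequality to this ratio raised to the power $1-s$.

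A correctly classified node contributes the factor computed in Lemma 1. Any other node contributes $e^{O(\rho)}$, because $\hat p_{kv}$ and $\hat p_{lv}$ are either both of order $\rho$, or both zero with $A_{iv}=0$. Optimizing over $s$ gives
$$f_k(x)\,\mathbb P(\hat k_i=l\mid\cdot)\le e^{O(\epsilon a)}\beta_{kl}(x).$$
Summing over the pairs with $g(x,k)\ne g(x,l)$ and integrating, we obtain
$$\mathbb P\{\hat z_i\ne g(X_i,z_i)\}\le e^{O(\epsilon a)}\operatorname{cut}(g)+e^{-c(\epsilon)N}.$$
The algorithm does not depend on $\epsilon$, and $a=o(N)$. We may thus let $\epsilon\to0$ slowly enough that $c(\epsilon)N/a\to\infty$. Both claims follow from the triangle inequality. ∎

### Proof of Corollary 4

The drift is zero. By Theorems 2 and 3, it suffices to show that the minimum of $\operatorname{bias}(g)+w\operatorname{cut}(g)$ lies between $\Psi(w)$ and $K^2\Psi(w)$. Fix $x$, and let $m$ be the integrand of $\Psi(w)$ at $x$.

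Take any $g$ and any $k\ne l$. If $g(x,k)=g(x,l)$, one of these labels is wrong, which costs at least $\min(f_k,f_l)$. Otherwise $g$ cuts every path from $k$ to $l$, which costs at least $w\beta^*_{kl}$. The cost at $x$ is therefore at least $m$.

Conversely, join $k$ and $l$ when $w\beta_{kl}>m$, and map each connected component to its member with the largest density. Every other member has density at most $m$, by the definition of $m$. Every cut pair has $w\beta_{kl}\le m$. The cost at $x$ is at most $K^2m$. ∎

### Proof of Theorem 5

**Step 1: Attainability.** The map $g(x,k)=k$ has no bias or drift, and
$$\operatorname{cut}(g)\le e^{-Ia}\int\sqrt{f_+f_-}\,d\nu=e^{-(I+J)a}.$$
Theorem 3 gives (i).

For (ii), output the sign of $X_i$. Its error is at most $e^{-Ja}$, which settles $M=0$. The case $M=\infty$ is immediate. Otherwise, put $G=(X+X')/2$ and $H=(X-X')/2$, which are independent given the label. A sign change requires $|G|\le|H|$, and the density of $G$ at $y$ is at most $e^{-\mu^2/2+\mu|y|}$. Since $\mu\sqrt{1-\varphi}\to0$, the instability is at most
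$$e^{-\mu^2/2}\,\mathbb E\big[2|H|e^{\mu|H|}\big]=O\big(\sqrt{1-\varphi}\,e^{-Ja}\big).$$

**Step 2: The error exponent.** Suppose that $(e_R,e_S)$ is attainable and $\max(e_R,e_S)>I+J$. Take $g$ from Theorem 2. Since $\mathcal S\le2\mathcal R$, its cut is at most $e^{-(\max(e_R,e_S)-o(1))a}$.

On $[-1,1]$ we have $f_\pm=e^{-(J+o(1))a}$ and $\beta_{12}\ge e^{-(I+J+o(1))a}$. Hence $g(x,+)=g(x,-)$ on all of $[-1,1]$ except a set of Lebesgue measure $o(1)$. At each such $x$, one of the two labels is wrong. Thus $\operatorname{bias}(g)\ge e^{-(J+o(1))a}$, and $e_R\le J$.

**Step 3: The instability exponent.** We may assume $M<\infty$. By symmetry, suppose that $u(x):=g(x,+)$ equals $-1$ on a subset of $[-1,1]$ of measure at least $0.9$. Since the bias tends to zero, $u=+1$ on all but measure $o(1)$ of $[\mu-1,\mu+1]$.

In terms of the Hermite coefficients of $u(\mu+\cdot)$,
$$\mathbb P_+\{u(X)\ne u(X')\}=\tfrac12\sum_j(1-\varphi^j)\hat u_j^2,$$
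which is nonincreasing in $\varphi$. For a lower bound we may therefore take $1-\varphi=h^2$, where $h=e^{-M'a}$ and $M'>M$.

Partition the line into intervals of length $h$. The proportion on which $u=+1$ is at most $0.6$ in some interval inside $[-1,1]$. It exceeds $0.6$ in some interval inside $[\mu-1,\mu+1]$. Hence there are two adjacent intervals inside $[-1,\mu+1]$ with proportions on opposite sides of $0.6$. In their product, $u(x)\ne u(x')$ on a set of area at least $0.24h^2$.

Given $X=x$, the variable $X'$ has mean $x-h^2(x-\mu)$ and variance between $h^2$ and $2h^2$. Since $h\mu\to0$, the joint density on this product is at least a constant times $h^{-1}e^{-(\mu+1)^2/2}$. Consequently $\operatorname{drift}(g)\ge e^{-(J+M'+o(1))a}$. Letting $M'\downarrow M$ gives $e_S\le J+M$. ∎

### Proof of Theorem 6

Put $q=a^{-2}$, $b=e^{-(\bar I+\epsilon/2)a}$ and $m=bqn\mathcal R_X$. The hypothesis gives $m\to\infty$. Relabel $\hat z'$ by the permutation attaining $\ell(\hat z',z)$. This does not involve the first year's network.

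**Step 1: Measuring the gain over the covariates.** Let $\kappa_i$ maximize $f_k(X_i)$. For $k\ne l$, define
$$w_i^{kl}=\mathbf 1\{\kappa_i=k\}\Big(\mathbf 1\{z_i=l\}-\mathbf 1\{z_i=k\}\frac{f_l(X_i)}{f_k(X_i)}\Big),\qquad v_i^{kl}=w_i^{kl}\,\mathbf 1\{\hat z_i'=l\}.$$
Then $|w_i^{kl}|\le1$ and $\mathbb E|w_i^{kl}|\le2\mathcal R_X$. Considering the cases $z_i=\kappa_i$ and $z_i\neq\kappa_i$ separately shows that
$$\sum_{k\ne l}v_i^{kl}\ge\mathbf 1\{\kappa_i\ne z_i\}-\mathbf 1\{\hat z_i'\ne z_i\}.$$
The number of nodes with $\kappa_i\ne z_i$ is Binomial$(n,\mathcal R_X)$. Therefore, on the event $\ell(\hat z',z)\le(1-\delta)\mathcal R_X$, some pair $(k,l)$ satisfies
$$\sum_iv_i^{kl}\ge(\delta/K^2-o_P(1))\,n\mathcal R_X.\tag{1}$$
Steps 2 to 4 apply to each fixed pair, and we drop the superscripts.

**Step 2: Constructing a set of ambiguous nodes.** Form a set $V$ by including each type 1 node independently with probability $q$. Let $p$ be the largest entry of $P$. Generate the first year's edges inside $V$ in two stages. First draw a graph $G$ with edge probability $p$, independently of the labels. Then retain each edge $uv$ with probability $P_{c_uc_v}/p$. Let $V_0$ be the set of isolated nodes of $G$.

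For $i\in V$, let $Y_i$ be its edges to nodes outside $V$. Given the labels, these vectors are independent with laws $\mathsf Q_{z_i}$, where the $\mathsf Q_k$ depend only on the labels outside $V$. Put $\Sigma=\sum_y\min\{\mathsf Q_k(y),\mathsf Q_l(y)\}$. Since $q\to0$, Lemma 1 gives $\Sigma\ge b$ with probability tending to one.

If $\Sigma<b$, set $E=\emptyset$. Otherwise, place each $i\in V_0$ with $z_i\in\{k,l\}$ in $E$ independently, with probability
$$\frac b\Sigma\cdot\frac{\min\{\mathsf Q_k(Y_i),\mathsf Q_l(Y_i)\}}{\mathsf Q_{z_i}(Y_i)}.$$
Given the labels, $V$ and $G$, these nodes enter $E$ independently with probability $b$. Moreover, the probability that $i\in E$ and $Y_i=y$ is the same for $z_i=k$ as for $z_i=l$.

**Step 3: The second year's output on $E$.** Condition on the labels, all covariates, the seed and the second year, so that the $v_i$ are fixed. They vanish unless $z_i\in\{k,l\}$, and $\mathbb E\sum_iv_i^2\le\mathbb E\sum_i|v_i|\le2n\mathcal R_X$. Chebyshev's inequality gives
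$$\sum_{i\in V}v_i=q\sum_iv_i+O_P\big(\sqrt{qn\mathcal R_X}\big).$$
A node of $V$ is not isolated with probability at most $nqp=O(1/a)$. Hence $\sum_{V\setminus V_0}|v_i|=o_P(qn\mathcal R_X)$. A second application of Chebyshev's inequality gives $\sum_Ev_i=b\sum_{V_0}v_i+O_P(\sqrt m)$. Together,
$$\sum_{i\in E}v_i=bq\sum_iv_i+o_P(m).\tag{2}$$

**Step 4: The first year's output on $E$.** Condition instead on the first year's data, the seed, $V$, $G$, $E$ and the labels outside $E$. This determines $\hat z$.

Nodes of $E$ have no edges in $G$, and by Step 2 their remaining edges do not distinguish $k$ from $l$. Their labels are therefore conditionally independent, with odds $f_k(X_i):f_l(X_i)$. It follows that the $w_i$, $i\in E$, are conditionally independent with mean zero. Since $\mathbb E\sum_Ew_i^2\le2m$, every permutation $\sigma$ satisfies
$$\sum_{i\in E}w_i\,\mathbf 1\{\sigma(\hat z_i)=l\}=O_P(\sqrt m).\tag{3}$$

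There are finitely many pairs and permutations. Combine (1), (2) and (3), and use $|w_i|\le1$. Except with vanishing probability, the event $\ell(\hat z',z)\le(1-\delta)\mathcal R_X$ implies that every $\sigma(\hat z)$ differs from $\hat z'$ at no fewer than $\delta m/(2K^2)$ nodes. For large $N$, this number exceeds $n\mathcal R_Xe^{-(\bar I+\epsilon)a}$. ∎

### Proof of Corollary 7

In (i), $\mathcal R_X=N^{-J+o(1)}$ and $\bar I=I$. In (ii), $\mathcal R_X=1-1/K$ and $\bar I=(\sqrt{q_1}-\sqrt{q_0})^2/K$. Both impossibility statements follow from Theorem 6 and the symmetry between the years.

Exact recovery is reproducible and informative. In (i), Theorem 5 gives $n\mathcal R\to0$ when $I+J>1$, and hence exact recovery. In (ii), exact recovery is possible when $(\sqrt{q_1}-\sqrt{q_0})^2>K$, by Abbe and Sandon (2015). ∎

### Proof of Proposition 8

**Step 1: The limiting embedding.** All degrees, and $\tau$, equal $(1+o_P(1))n\rho$ uniformly. The matrix Bernstein inequality (Tropp, 2012) gives $\|A-\mathbb E(A\mid z)\|=O_P(\sqrt{a\log N})=o_P(a)$.

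Let a bar denote division by $\sqrt n$. Let $z$ and $x$ be the type 1 labels and covariates, and let $y$ be the type 2 labels. With $w=4\alpha n$, the matrix $4(L_\tau^2+\alpha XX^\top)$ is within $o_P(1)$ in operator norm of
$$\big(\bar{\mathbf 1}\bar{\mathbf 1}^\top+\theta^2\bar z\bar z^\top+w\bar x\bar x^\top\big)\oplus\big(\bar{\mathbf 1}\bar{\mathbf 1}^\top+\theta^2\bar y\bar y^\top\big).$$
The search interval for $w$ converges to $[\theta^2,1]$. Centring or rescaling the covariate does not affect these limits. For $w=0$, the Davis–Kahan theorem shows that the leading four eigenvectors asymptotically span the class indicators, which gives consistency.

The vectors $\bar x,\bar z,\bar y$ are asymptotically orthogonal to $\bar{\mathbf 1}$, and $\langle\bar x,\bar z\rangle\to r:=1-2\eta>0$. For $w\in[\theta^2,1]$, the limit of $\theta^2\bar z\bar z^\top+w\bar x\bar x^\top$ has one eigenvalue above $\theta^2$ and one below, with a uniform gap. Its leading eigenvector is proportional to $x+cz$, where
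$$\frac w{\theta^2}=\frac{r+c}{c(1+rc)}.$$
Thus $c$ decreases continuously from $1$ to a value $c_1$ as $w$ increases from $\theta^2$ to $1$. Also $c_1\le\theta^2/(1-\theta^2)\le1/3$.

By the Davis–Kahan theorem, uniformly in $w$, the leading four eigenvectors asymptotically span the two type indicators, $y$ and $x+cz$.

**Step 2: The limiting objective.** The square root of the optimal $K$-means cost is 1-Lipschitz in Frobenius norm. The type 2 cost therefore vanishes in the limit. Hence $\Phi$ converges uniformly to the 2-means cost, divided by the variance, of the law with mass $(1-\eta)/2$ at each of $\pm(1+c)$ and mass $\eta/2$ at each of $\pm(1-c)$.

An optimal split on the line is given by a threshold. Splitting according to $x$ has normalized cost
$$\Phi_0(c)=\frac{c^2(1-r^2)}{1+2rc+c^2},$$
which is strictly increasing in $c$. Separating one extreme atom has normalized cost
$$1-\frac{1-\eta}{1+\eta}\cdot\frac{(1+c)^2}{(1+c)^2-4\eta c}\ge\frac\eta{1+\eta}.$$
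Since $\Phi_0(c_1)\le4\eta/9<\eta/(1+\eta)$, the limiting objective has its unique minimum at $w=1$. There, the unique optimal split is the one according to $x$.

**Step 3: The selected partition.** The selected $w$ therefore converges to $1$, and the $K$-means centres converge to the unique optimal pair. Each atom is strictly closer to its own centre, and all but $o_P(n)$ rescaled rows are close to their atoms. Thus $\ell(\hat z,x)\to0$ in probability, and the same holds in the second year. Finally, $\ell(x,z)\to\eta$ and the partition defined by $x$ is asymptotically balanced. Both claims follow. ∎
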